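# A MODEL'S OWN SALIENCY COMPETES WITH EVERY ADAPTIVE POLICY FOR ACTIVE PERCEPTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Active video perception lets a model choose its own input. It views a few frames, estimates which others are salient, samples again, and stops when the sampling distribution settles. The procedure looks circular, because saliency depends on the evidence that is still missing. We prove that under a Gaussian-process model of the video it competes with every adaptive policy, for every temporal kernel and every continuously differentiable network with bounded total saliency $\Lambda$. If any policy predicts the full-video output with some mean squared error from $Q$ noisy frames, sampling in proportion to expected saliency comes within $\varepsilon$ of that error using $O(Q\Lambda^4/\varepsilon^2)$ frames in $O(\Lambda^4/\varepsilon^2)$ rounds. Neither bound depends on the video length, the embedding dimension or the kernel. Deep self-attention networks are covered, with attention rollout as the score. We also prove that a small KL divergence between consecutive sampling distributions is a certificate: no adaptive continuation with a budget well below the batch size can substantially improve the prediction. The main tool is a matrix-weighted revealment inequality for adaptive Gaussian measurements, whose exponent we show is optimal. A polynomial dependence on $\Lambda$, in rounds or in frames, is unavoidable for every algorithm.

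## 1 INTRODUCTION

A vision–language model can inspect only a small part of a long video. QSTAR (Anonymous, 2027) chooses that part through a feedback loop. It scores frames with the model's internal signals, extends the scores over time with a Gaussian process, and samples in proportion to the result. It stops when consecutive sampling distributions are close in KL divergence.

The loop performs well in experiments, but its analysis leaves three questions open. First, the analysis postulates a fixed utility for each frame and places all dependence on context in an uncontrolled bias term. In a real network, one frame often determines which other frames matter. Second, it bounds the error of the sampling distribution. It does not bound the error of the answer, or compare the loop with other ways to spend the budget. Third, as its authors point out, the stopping guarantee runs in one direction: accurate estimates are stable, but stable estimates may be wrong.

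There is reason for doubt on each count. A policy that plans ahead can visit frames with no saliency at all, because they reveal where to look next. It can follow a long chain of clues, none of which changes the prediction by itself. The underlying question is therefore *whether following a model's own saliency for a few rounds can compete with the best adaptive search, and whether the stability of the loop tells us when to stop.*

We answer both parts affirmatively when the frame embeddings form a Gaussian process. The target is the network's output on the entire video. We require only that the saliency of a frame bound the network's gradient with respect to that frame. It may depend on all other frames in any way.

This paper has three contributions. First, we prove that *saliency-proportional sampling competes with all adaptive policies*, including policies that can measure linear combinations of frames (Theorem 1). A sequential variant needs only an average-case bound on the gradient (Theorem 3). Second, we prove that *the KL stopping rule is sound* (Theorem 2). This covers the RBF kernel and the deterministic quantile sampling used by QSTAR. Third, we prove a *revealment inequality* that bounds what any adaptive sequence of linear measurements can learn about a nonlinear function of a Gaussian vector (Theorem A.1). A random-matrix example shows that its exponent is sharp and gives a lower bound for all batched algorithms (Theorem 4).

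## 2 RELATED WORK

**Frame and token selection.** Training-free selectors rank frames by external similarity or by internal model signals (Liu et al., 2025; Zhu et al., 2026; Anonymous, 2027). Attention coresets give nearly optimal compression of one attention layer when all keys and values are available (Liberty et al., 2026). We study a whole network whose inputs are unknown until they are viewed.

**Sequential design with Gaussian processes.** Uncertainty-reduction and information-based rules can target nonlinear functionals of a Gaussian process (Bect et al., 2019; Neiswanger et al., 2021), and several are known to be consistent. Comparisons with the optimal policy usually assume a condition such as adaptive submodularity (Golovin & Krause, 2011; Kandasamy et al., 2019), which fails when frames are informative only in combination. For maximization, Thompson sampling has regret bounds (Russo & Van Roy, 2014), and with independent arms it is 2-competitive for mistakes (Sellke & Valiant, 2026). Stopping rules have been based on changes between posteriors (Ishibashi & Hino, 2021) and on posterior regret (Wilson, 2024). Our certificate bounds the benefit of every adaptive continuation.

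**Influence and revealment.** The closest algorithmic result is due to Blanc et al. (2021). For a Boolean function of independent uniform bits, they show that querying influential variables attains error $O(\varepsilon)$ at $\mathrm{Inf}(f)/\varepsilon^2$ times the optimal cost of error $\varepsilon$. The classical inequalities relating queries to influences and Fourier weights are those of O'Donnell et al. (2005) and Schramm & Steif (2010). Such tools have been applied to Gaussian fields through fixed cells of white noise (Garban & Vanneuville, 2020). Our revealment inequality adapts the degree-by-degree argument of Schramm and Steif, and its version for few rounds adapts the hybrid argument of O'Donnell et al. For a fixed subspace, gradient bounds follow from the Poincaré inequality (Zahm et al., 2020). Our covariance estimates use ideas from randomly pivoted Cholesky (Chen et al., 2025) and Nyström approximation (Rudi et al., 2015).

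Unlike the Boolean results, ours allow arbitrary correlation, noisy observations and measurement directions chosen on the fly. They also keep a leading constant of one on the optimal error and bound the number of rounds. To our knowledge, no previous guarantee compares a myopic rule with the optimal policy for general nonlinear functions of an arbitrary Gaussian process.

## 3 METHODOLOGY

A video is a matrix $X\in\mathbb R^{F\times m}$ whose row $X_j$ is the embedding of frame $j$. We assume
$$X=\mu+\Sigma^{1/2}Z,\qquad \Sigma_{jj}\le1,$$
where $Z$ has independent standard Gaussian entries. The mean $\mu$ and the temporal kernel $\Sigma\succeq0$ are known and otherwise arbitrary. Viewing frame $j$ returns $X_j+\sigma\xi$, where $\sigma\ge0$ and $\xi$ is fresh standard Gaussian noise. Put $c=1+\sigma^2$.

For a fixed question, the network is a continuously differentiable map $f:\mathbb R^{F\times m}\to\mathbb R^d$, such as a vector of answer probabilities. Its Jacobian with respect to frame $j$ is $\nabla_jf$. We write $|\cdot|$ for Euclidean and Frobenius norms.

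Let $\mathcal D_r$ be the data after $r$ rounds. Given $\mathcal D_r$, the video has the same Gaussian form, with a kernel $\Sigma_r$ that depends only on the viewed indices. One view of frame $j$ changes a kernel $S$ to
$$S-\frac{Se_je_j^\top S}{\sigma^2+S_{jj}},\tag{1}$$
with the convention $0/0=0$.

### 3.1 Saliency Scores

A *saliency map with constant $\Lambda$* is a measurable assignment of a probability vector $\pi(x)$ to every video $x$ such that
$$|\nabla_jf(x)|\le\Lambda\,\pi_j(x)\qquad\text{for all }x\text{ and }j.\tag{2}$$
Normalized gradient norms qualify whenever $\sum_j|\nabla_jf|\le\Lambda$. For a deep self-attention network, attention rollout (Abnar & Zuidema, 2020) qualifies with a constant independent of $F$ (Proposition A.4). If $f$ is a log-sum-exp of scalar frames, $\pi$ is the softmax, and the sampler below is a smoothed Thompson sampler.

### 3.2 Phase 1: Saliency-Proportional Sampling

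Round $r=0,1,\dots$ has three steps.

**Step 1: Expected saliency.** Set $p_r=\mathbb E[\pi(X)\mid\mathcal D_r]$.

**Step 2: Frame selection.** Draw $K$ frames independently from distributions whose average is $p_r$. For example, each draw can impute a video from the posterior and sample a frame from its saliency map. Inverse-transform sampling with one uniform point in each of $K$ equal strata also qualifies. We call the draws *$\alpha$-distorted* if their average distribution is only required to be at least $p_r/\alpha$ in every coordinate. This allows bounded multiplicative errors in the scores, depending arbitrarily on $\mathcal D_r$.

**Step 3: Update.** View the selected frames, including repetitions, and update the posterior.

### 3.3 Phase 2: Stopping

The loop either runs for $R$ rounds, using $T=KR$ frames, or stops at
$$\nu=\min\{r\ge1:D_{\rm KL}(p_r\|p_{r-1})\le\tau\}.$$

### 3.4 Phase 3: Prediction

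After $r$ rounds the prediction is $\hat y_r=\mathbb E[f(X)\mid\mathcal D_r]$. Its error is $\mathrm{err}_r=\mathbb E|f(X)-\hat y_r|^2$.

## 4 RESULTS

A *competitor* knows $\mu$, $\Sigma$ and $f$ and has unlimited computation. It adaptively chooses $u_1,\dots,u_Q\in\mathbb R^F$ with $u_i^\top\Sigma u_i\le1$ and observes $u_i^\top X+\sigma_0\xi_i'$. Thus it may view individual frames or pool any number of them. Its noise level $\sigma_0\ge0$ may be smaller than ours. Its transcript $W$ consists of its random seed and its observations. Let $\mathrm{OPT}_Q$ be the infimum of $\mathbb E|f(X)-g(W)|^2$ over all competitors and estimators $g$.

**Comparison with the best adaptive policy.**

**Theorem 1.** *For every Gaussian prior, network and saliency map as above, $R$ rounds of $\alpha$-distorted sampling satisfy*
$$\mathrm{err}_R\le\mathrm{OPT}_Q+4\Lambda^2\sqrt\eta,\qquad \eta=\frac1R+\frac{\alpha cQ}{T}\min\{R,\ \log(1+\sigma_0^{-2})\}.$$
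*If $f(X)$ is the conditional distribution of the correct answer given the video, choosing the largest coordinate of $\hat y_R$ has accuracy at least that of every competitor minus $2\Lambda\eta^{1/4}$.*

For fixed $\alpha$, $\sigma$ and $\sigma_0>0$, excess error $\varepsilon\le\Lambda^2$ therefore requires only $O(\Lambda^4/\varepsilon^2)$ rounds and $O(Q\Lambda^4/\varepsilon^2)$ frames. The number of rounds does not grow with $Q$, although the competitor may replan after every measurement. Against a noiseless competitor, the bound holds with $\eta=1/R+\alpha cQ/K$.

**Meaning of the stopping threshold.** Now let the competitor also see $\mathcal D_r$. Its measurements reduce the posterior squared error by
$$\mathrm{gain}_r=\mathbb E\Big[\big|\mathbb E[f(X)\mid\mathcal D_r,W]-\hat y_r\big|^2\ \Big|\ \mathcal D_r\Big].$$

**Theorem 2.** *In each of the following cases, simultaneously for all $r\ge1$ and all competitors with $Q$ measurements, including noiseless ones,*
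$$\mathrm{gain}_r\le4\Lambda^2\sqrt{D_{\rm KL}(p_r\|p_{r-1})+2\theta_r}.\tag{3}$$

*(a) For any kernel and undistorted random draws, (3) holds with probability at least $1-\delta$, where*
$$\theta_r=\frac QK\Big(2\sigma^2+10\log\frac{16Kr^2}{\delta}\Big).$$

*(b) Suppose $k\mapsto|\Sigma_{jk}|$ is unimodal for every $j$, as for an RBF kernel of any length scale. Replace the random draws by the quantiles of $p_r$ at levels $(\ell-\frac12)/K$, $\ell=1,\dots,K$. Then (3) holds almost surely with*
$$\theta_r=\theta=\sigma^2Q/K+\sqrt{2Q/K},$$
*and $\mathrm{err}_\nu\le\mathrm{OPT}_Q+4\Lambda^2\sqrt{\tau+2\theta}$.*

*In both cases, $\mathbb E\nu\le1+(\log F)/\tau$.*

A stable loop can still miss an isolated event. Theorem 2 says that when it does, no policy with $Q$ further measurements can be expected to do much better.

**Propagating saliency through the kernel.** A sequential rule replaces the worst-case constant $\Lambda^2$ by an average. Define
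$$(G_r)_{jk}=\mathbb E[\langle\nabla_jf(X),\nabla_kf(X)\rangle\mid\mathcal D_r],\qquad \mathcal E_r=\operatorname{tr}(\Sigma_rG_r).$$
The *propagated rule* takes $K=1$ and views a frame $j$ that maximizes
$$(\Sigma_rG_r\Sigma_r)_{jj}=\mathbb E\Big[\big|\textstyle\sum_k(\Sigma_r)_{jk}\nabla_kf(X)\big|^2\ \Big|\ \mathcal D_r\Big].$$

**Theorem 3.** *After $T$ views, the error of the propagated rule exceeds that of any competitor viewing $Q$ individual frames with noise $\sigma_0>0$ by at most*
$$4\mathcal E_0\sqrt{\frac{cQ}{\sigma_0^2T}}.$$

We always have $\mathcal E_0\le\Lambda^2$. Moreover, $\mathcal E_0/\operatorname{Var}f(X)$ is the mean Hermite degree of the network. For excess error equal to a fixed fraction of the variance, the overhead is of the order of this degree squared.

**Necessity of the overhead.**

**Theorem 4.** *There is an absolute constant $c_1>0$ such that, for arbitrarily large $\Lambda$, some instance and budget $Q$ with $\sigma_0=0$ have the following property. Every policy that makes $T$ linear measurements in $R$ rounds and has error at most $\mathrm{OPT}_Q+c_1$ satisfies*
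$$R\cdot\max\{1,T/Q\}\ge c_1\Lambda^2/\log^2\Lambda.$$

**Remarks.** Theorem 4 shows that a power of $\Lambda$ is necessary. It does not match the power in Theorem 1. Appendix B shows that Theorem 1 fails for general non-Gaussian priors.

## 5 CONCLUSION

Under a Gaussian-process model, a network's expected saliency is enough to decide where to look. Sampling from it for a bounded number of rounds approaches the error of every adaptive policy, at an overhead independent of video length. Stability of the sampling distribution certifies that further search has little value. These conclusions hold even when the relevance of each frame depends on the rest of the video.

## REFERENCES

S. Abnar and W. Zuidema. Quantifying attention flow in transformers. *ACL*, 2020.

Anonymous. Active visual perception and reasoning for long video understanding. Submission to *ICLR*, 2027.

J. Bect, F. Bachoc, and D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 2019.

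G. Blanc, J. Lange, and L.-Y. Tan. Query strategies for priced information, revisited. *SODA*, 2021.

Y. Chen, E. Epperly, J. Tropp, and R. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.*, 2025.

C. Garban and H. Vanneuville. Bargmann–Fock percolation is noise sensitive. *Electron. J. Probab.*, 2020.

D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 2011.

H. Ishibashi and H. Hino. Stopping criterion for active learning based on error stability. arXiv:2104.01836, 2021.

K. Kandasamy et al. Myopic posterior sampling for adaptive goal oriented design of experiments. *ICML*, 2019.

J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 1992.

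E. Liberty, A. Andoni, and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.

S. Liu, C. Zhao, T. Xu, and B. Ghanem. BOLT: Boost large vision-language model without training for long-form video understanding. *CVPR*, 2025.

W. Neiswanger, K. A. Wang, and S. Ermon. Bayesian algorithm execution: Estimating computable properties of black-box functions using mutual information. *ICML*, 2021.

R. O'Donnell, M. Saks, O. Schramm, and R. Servedio. Every decision tree has an influential variable. *FOCS*, 2005.

A. Rudi, R. Camoriano, and L. Rosasco. Less is more: Nyström computational regularization. *NeurIPS*, 2015.

D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Math. Oper. Res.*, 2014.

D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *Oper. Res.*, 2018.

O. Schramm and J. Steif. Quantitative noise sensitivity and exceptional times for percolation. *Ann. of Math.*, 2010.

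M. Sellke and G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

C. Tracy and H. Widom. On orthogonal and symplectic matrix ensembles. *Comm. Math. Phys.*, 1996.

J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

J. Wilson. Stopping Bayesian optimization with probabilistic regret bounds. arXiv:2402.16811, 2024.

O. Zahm, P. Constantine, C. Prieur, and Y. Marzouk. Gradient-based dimension reduction of multivariate vector-valued functions. *SIAM J. Sci. Comput.*, 2020.

Z. Zhu et al. FOCUS: Efficient keyframe selection for long video understanding. *ICLR*, 2026.

## APPENDIX

Section A proves the revealment inequality, Theorems 1–4 and the claim about attention rollout. Section B gives two failure cases. Section C states the limitations.

## A THEORETICAL ANALYSIS

Let $z$ be a standard Gaussian vector in a finite-dimensional Euclidean space. A randomized algorithm makes a bounded number of adaptive, exact linear measurements of $z$. Let $W$ be its transcript, including its seed, and let $\Pi$ be the orthogonal projection onto the measured directions.

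Given $W$, both $\Pi$ and $\Pi z$ are known, and
$$(I-\Pi)z\sim N(0,I-\Pi).\tag{4}$$
This follows by induction on the measurements. Each new direction is fixed by the past, and only its component orthogonal to the earlier directions gives new information.

For a Lipschitz map $\varphi$ with values in $\mathbb R^d$, define
$$H=\mathbb E\sum_{a=1}^d\nabla\varphi_a(z)\nabla\varphi_a(z)^\top,\qquad \mathcal E=\operatorname{tr}H,\qquad b=\operatorname{tr}(H\,\mathbb E\Pi).$$
The two expectations in $b$ are taken separately. Thus $b$ measures how well the algorithm's directions align with the gradient at an *independent* input.

**Theorem A.1** (Weighted revealment inequality). *Let $V=\mathbb E\big|\mathbb E[\varphi\mid W]-\mathbb E\varphi\big|^2$. Then*
$$V\le4\sqrt{\mathcal E\,b}.\tag{5}$$
*If the measurements are made in $R$ rounds, then also*
$$V\le2Rb.\tag{6}$$

*Proof.* **One degree at a time.** Write $\varphi=\sum_{k\ge0}\varphi^{(k)}$ for the Hermite decomposition. Define $H_k$ and $b_k$ from $\varphi^{(k)}$ as above. Gradients of different degrees are orthogonal, so
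$$b=\sum_{k\ge1}b_k,\qquad \mathcal E=\sum_{k\ge1}k\|\varphi^{(k)}\|_2^2.$$
We claim that, for $k\ge1$,
$$\big\|\mathbb E[\varphi^{(k)}\mid W]\big\|_2^2\le b_k.\tag{7}$$
Both sides add over output coordinates, so take $d=1$. Let $t$ be the symmetric tensor for which the leading homogeneous part of $\varphi^{(k)}$ is $\langle t,z^{\otimes k}\rangle$. The Hermite isometry gives
$$\|\varphi^{(k)}\|_2^2=k!\,|t|^2,\qquad \operatorname{tr}(H_k\Pi)=k\cdot k!\,\langle t,(\Pi\otimes I^{\otimes(k-1)})t\rangle.$$

Condition on $W$. By (4), $\varphi^{(k)}$ becomes a polynomial of degree at most $k$ in a standard Gaussian vector on the range of $I-\Pi$. Its degree-$k$ tensor is $(I-\Pi)^{\otimes k}t$. Its variance is at least the squared norm of its $k$th Hermite component:
$$\operatorname{Var}(\varphi^{(k)}\mid W)\ge k!\,|(I-\Pi)^{\otimes k}t|^2.$$
The law of total variance now gives
$$\big\|\mathbb E[\varphi^{(k)}\mid W]\big\|_2^2\le k!\,\mathbb E\big\langle t,\big(I-(I-\Pi)^{\otimes k}\big)t\big\rangle.$$
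The copies of $\Pi$ acting on the $k$ tensor factors are commuting projections. Hence $I-(I-\Pi)^{\otimes k}$ is at most their sum. Since $t$ is symmetric, (7) follows.

**Summing the degrees.** Apply (7) up to degree $q$, and use the contraction property of conditional expectation above degree $q$:
$$\sqrt V\le\sum_{k=1}^q\sqrt{b_k}+\Big(\sum_{k>q}\|\varphi^{(k)}\|_2^2\Big)^{1/2}\le\sqrt{qb}+\sqrt{\frac{\mathcal E}{q+1}}.$$
Take $q=\lfloor\sqrt{\mathcal E/b}\rfloor$, or let $q\to\infty$ if $b=0$. Each term is at most $(\mathcal Eb)^{1/4}$, which proves (5).

**Few rounds.** Let $W_r$ and $\Pi_r$ be the transcript and projection after $r$ rounds, with $\Pi_0=0$. The projection $\Delta_r=\Pi_r-\Pi_{r-1}$ is determined by $W_{r-1}$. For an independent copy $\tilde z$ of $z$, set
$$z^{r}=\Pi_r\tilde z+(I-\Pi_r)z.$$
Given $W_{r-1}$, the vector $z^{r-1}$ is standard Gaussian, and $z^r$ is obtained by resampling its component in the range of $\Delta_r$. The Gaussian Poincaré inequality on that range gives
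$$\|\varphi(z^{r-1})-\varphi(z^r)\|_2^2\le2\operatorname{tr}(H\,\mathbb E\Delta_r).$$
The vector $z^R$ is standard Gaussian and independent of $W$, so $\sqrt V\le\|\varphi(z^0)-\varphi(z^R)\|_2$. The triangle and Cauchy–Schwarz inequalities give (6). □

**Application to videos.** For a competitor, let $U=(u_1,\dots,u_Q)$. At round $r$, put $L=\Sigma_r^{1/2}$ and
$$P_r=LU(\sigma_0^2I+U^\top\Sigma_rU)^+U^\top L,\qquad C_r=L\operatorname{diag}(p_r)L.$$
Here $+$ denotes the pseudoinverse. We have $0\preceq P_r\preceq I$, $\operatorname{rank}P_r\le Q$ and $\operatorname{tr}C_r\le1$.

**Corollary A.2.** *Every competitor, even one that sees $\mathcal D_r$, satisfies*
$$\mathrm{gain}_r\le4\sqrt{\mathcal E_r\,\mathbb E[\operatorname{tr}(P_rLG_rL)\mid\mathcal D_r]}\le4\Lambda^2\sqrt{\mathbb E[\operatorname{tr}(P_rC_r)\mid\mathcal D_r]}.\tag{8}$$

*Proof.* Condition on $\mathcal D_r$ and write $X=\mu_r+LZ_r$. Stack $Z_r$ and the competitor's $Q$ noise rows into a standard Gaussian matrix $z$. The competitor adaptively and exactly observes the rows of $\bar U^\top z$, where
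$$\bar U=\begin{pmatrix}LU\\ \sigma_0I\end{pmatrix}.$$
The projection $\Pi$ acts by left multiplication with $\bar U(\bar U^\top\bar U)^+\bar U^\top$, whose upper left block is $P_r$. The gradient of $f_a(\mu_r+LZ_r)$ is $L\nabla f_a$ in the first block and zero in the second. So (5) gives the first inequality.

For $v\in\mathbb R^F$, condition (2) and Jensen's inequality give
$$\Big|\sum_jv_j\nabla_jf\Big|^2\le\Lambda^2\sum_j\pi_jv_j^2.$$
Thus $G_r\preceq\Lambda^2\operatorname{diag}(p_r)$. It follows that $LG_rL\preceq\Lambda^2C_r$ and $\mathcal E_r\le\Lambda^2$, which gives the second inequality. □

We will compare errors through the orthogonality relation
$$\mathbb E[|f(X)-\hat y_r|^2\mid\mathcal D_r]\le\mathbb E[|f(X)-g(W)|^2\mid\mathcal D_r]+\mathrm{gain}_r.\tag{9}$$
Indeed, the left side minus $\mathrm{gain}_r$ is the least conditional error attainable from $(\mathcal D_r,W)$.

**Lemma A.3** (One batch). *For $\alpha$-distorted draws, we can write $\Sigma_{r+1}=L(I-M_r)L$ with $0\preceq M_r\preceq I$ and*
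$$\mathbb E[M_r\mid\mathcal D_r]\succeq C_r(\gamma I+C_r)^{-1},\qquad \gamma=\alpha c/K.$$

*Proof.* Condition on $\mathcal D_r$. Let $j_1,\dots,j_K$ be the draws and put $\psi_k=Le_{j_k}$, so $|\psi_k|\le1$. By (1), $\Sigma_{r+1}=LS_KL$, where
$$S_0=I,\qquad S_k=S_{k-1}-\frac{S_{k-1}\psi_k\psi_k^\top S_{k-1}}{\sigma^2+\psi_k^\top S_{k-1}\psi_k}.$$
Set $M_r=I-S_K$, $\bar S_k=\mathbb ES_k$ and $N_k=\mathbb E\psi_k\psi_k^\top/c$. The denominator is at most $c$, and $\psi_k$ is independent of $S_{k-1}$. Also $\mathbb E[SNS]\succeq(\mathbb ES)N(\mathbb ES)$ for random symmetric $S$ and fixed $N\succeq0$. Therefore
$$\bar S_k\preceq\bar S_{k-1}-\bar S_{k-1}N_k\bar S_{k-1}.$$

For $S,N\succeq0$, the inequality $1-x\le(1+x)^{-1}$ gives
$$S-SNS\preceq S^{1/2}(I+S^{1/2}NS^{1/2})^{-1}S^{1/2}.$$
The right side equals $(S^{-1}+N)^{-1}$ for invertible $S$. By continuity, it is monotone in $S$ on the whole positive semidefinite cone. Induction yields $\bar S_K\preceq(I+\sum_kN_k)^{-1}$. Finally, $\sum_kN_k\succeq C_r/\gamma$. □

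**Proof of Theorem 1.** Run the sampler and a competitor on the same video with independent seeds and noise. The matrix $U$ is then the same for every $r$. We show that
$$\sum_{r=0}^{R-1}\mathbb E\operatorname{tr}(P_rC_r)\le R\eta.\tag{10}$$

Put $\bar M=C_r(\gamma I+C_r)^{-1}$. Then $C_r=\gamma\bar M+C_r\bar M$, and both summands are positive semidefinite. Since $P_r\preceq I$,
$$\operatorname{tr}(P_rC_r)\le\gamma\operatorname{tr}(P_r\bar M)+\operatorname{tr}(C_r\bar M).$$
Given $\mathcal D_r$, the next indices are independent of $(X,W)$. Lemma A.3 therefore gives
$$\mathbb E\operatorname{tr}(P_rC_r)\le\gamma\,\mathbb E\operatorname{tr}(P_rM_r)+\mathbb E\operatorname{tr}(C_rM_r).\tag{11}$$

*The saliency term.* Let $\Phi_r=\sum_jp_{r,j}(\Sigma_r)_{jj}\in[0,1]$. Given $\mathcal D_r$ and the next indices, $\Sigma_{r+1}$ is fixed and $p_{r+1}$ has mean $p_r$. Hence
$$\mathbb E\operatorname{tr}(C_rM_r)=\mathbb E\sum_jp_{r,j}(\Sigma_r-\Sigma_{r+1})_{jj}=\mathbb E\Phi_r-\mathbb E\Phi_{r+1}.$$
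These terms sum to at most one.

*The competitor term.* We always have $\operatorname{tr}(P_rM_r)\le Q$, so these terms sum to at most $RQ$. If $\sigma_0>0$, let $A_r=\sigma_0^2I+U^\top\Sigma_rU$. The inequality $1-x\le-\log x$ gives
$$\operatorname{tr}(P_rM_r)=\operatorname{tr}\big(A_r^{-1}(A_r-A_{r+1})\big)\le\log\det A_r-\log\det A_{r+1}.$$
Hadamard's inequality gives $\det A_0\le(1+\sigma_0^2)^Q$, while $\det A_R\ge\sigma_0^{2Q}$. The sum is therefore also at most $Q\log(1+\sigma_0^{-2})$. Substituting both estimates in (11) proves (10).

*The prediction.* By (8), (10) and Jensen's inequality, some $r<R$ has $\mathbb E\,\mathrm{gain}_r\le4\Lambda^2\sqrt\eta$. Since $\mathrm{err}_R\le\mathrm{err}_r$, the error bound follows from (9).

For the accuracy claim, the competitor's accuracy is at most
$$\mathbb E\max_a\mathbb E[f_a\mid\mathcal D_r,W]\le\mathbb E\max_a\hat y_{r,a}+\sqrt{\mathbb E\,\mathrm{gain}_r}.$$
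By conditional Jensen, the first term on the right is at most $\mathbb E\max_a\hat y_{R,a}$, which is the sampler's accuracy. □

**Proof of Theorem 2.** The idea is that when the distribution is stable, the last batch was already drawn from nearly the current distribution.

For a probability vector $p$, define
$$\omega_r(p)=\max_{\substack{0\preceq P\preceq I\\ \operatorname{rank}P\le Q}}\ \sum_jp_j\big(\Sigma_r^{1/2}P\Sigma_r^{1/2}\big)_{jj}.$$
This is the sum of the $Q$ largest eigenvalues of $\operatorname{diag}(p)^{1/2}\Sigma_r\operatorname{diag}(p)^{1/2}$. By (8), $\mathrm{gain}_r\le4\Lambda^2\sqrt{\omega_r(p_r)}$ for every competitor.

For $a\in[0,1]^F$, the variational formula for KL divergence and the bound $e^x\le1+2x$ on $[0,1]$ give
$$\sum_jp_{r,j}a_j\le D_{\rm KL}(p_r\|p_{r-1})+2\sum_jp_{r-1,j}a_j.$$
The diagonal entries in the definition of $\omega_r$ lie in $[0,1]$. So it suffices to prove
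$$\omega_r(p_{r-1})\le\theta_r.\tag{12}$$

*Random draws.* Use the notation of Lemma A.3 for the batch drawn from $p_{r-1}$. Put $C=C_{r-1}$, $S=S_K$ and $Y=\sum_k\psi_k\psi_k^\top$, so that $\mathbb EY=KC$. We have $S=(I+Y/\sigma^2)^{-1}$, interpreted as the projection onto $\ker Y$ if $\sigma=0$. In either case,
$$S^{1/2}YS^{1/2}\preceq\sigma^2I.\tag{13}$$
Moreover, $\omega_r(p_{r-1})$ is the sum of the $Q$ largest eigenvalues of $S^{1/2}CS^{1/2}$.

We use the intrinsic matrix Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Let $\Xi_k$ be independent, centered, symmetric matrices with $\lambda_{\max}(\Xi_k)\le\rho$ and $\sum_k\mathbb E\Xi_k^2\preceq\Omega$. Put $v=\|\Omega\|_{\rm op}$. For $t\ge\sqrt v+\rho/3$,
$$\Pr\Big(\lambda_{\max}\Big(\sum_k\Xi_k\Big)\ge t\Big)\le\frac{4\operatorname{tr}\Omega}{v}\exp\Big(-\frac{t^2/2}{v+\rho t/3}\Big).$$

Take
$$\lambda=10\log(16Kr^2/\delta),\qquad J=(KC+\lambda I)^{-1/2},\qquad \Xi_k=J(\mathbb E\psi_k\psi_k^\top-\psi_k\psi_k^\top)J.$$
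We may use $\rho=1/\lambda$, and $\sum_k\mathbb E\Xi_k^2\preceq\lambda^{-1}J(KC)J$. Obtain $\Omega$ by raising the largest eigenvalue of this last matrix to $1/\lambda$. Then $v=1/\lambda$ and $\operatorname{tr}\Omega/v\le1+K/\lambda\le2K$.

Since $\lambda>27$, the choice $t=1/2$ is allowed. The failure probability is at most $8Ke^{-3\lambda/28}\le\delta/(2r^2)$. Outside this event, $KC\preceq2Y+\lambda I$. By (13),
$$S^{1/2}CS^{1/2}\preceq\frac{2\sigma^2+\lambda}{K}I.$$
A union bound over $r$ proves (12) in case (a).

*Deterministic quantiles.* Let $p=p_{r-1}$, and let $\hat p$ be the empirical distribution of the batch. Their cumulative distribution functions differ by at most $1/(2K)$. Thus their masses differ by at most $1/K$ on every interval.

Discarding earlier observations only increases the posterior covariance. We may therefore bound $\omega_r(p)$ as if this batch were the only data. Set
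$$C=\Sigma^{1/2}\operatorname{diag}(p)\Sigma^{1/2},\qquad Y=K\Sigma^{1/2}\operatorname{diag}(\hat p)\Sigma^{1/2},$$
and define $S$ from $Y$ as before. For each $j$, the function $k\mapsto\Sigma_{jk}^2$ takes values in $[0,1]$, and its superlevel sets are intervals. Integrating over the levels gives $|\sum_k(p_k-\hat p_k)\Sigma_{jk}^2|\le1/K$. Consequently
$$|C-Y/K|^2=\sum_{j,k}(p_j-\hat p_j)(p_k-\hat p_k)\Sigma_{jk}^2\le2/K.$$
For $0\preceq P\preceq I$ of rank at most $Q$, (13) and Cauchy–Schwarz now yield
$$\operatorname{tr}(PS^{1/2}CS^{1/2})\le\sigma^2Q/K+\sqrt{2Q/K}.$$
This proves (12) in case (b).

*Termination.* In both cases $(p_r)$ is a martingale. So $\mathbb ED_{\rm KL}(p_r\|p_{r-1})$ equals the expected decrease in Shannon entropy from $p_{r-1}$ to $p_r$. These decreases sum to at most $\log F$. Every step before $\nu$ has divergence greater than $\tau$, so $\tau\,\mathbb E(\nu-1)\le\log F$. In case (b), applying (9) on each event $\{\nu=r\}$ and summing gives the bound on $\mathrm{err}_\nu$. □

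**Proof of Theorem 3.** Let $s_r=\max_j(\Sigma_rG_r\Sigma_r)_{jj}$. The sequence $(G_r)$ is a martingale, and $\Sigma_{r+1}$ is determined by $\mathcal D_r$. By (1),
$$\mathbb E[\mathcal E_{r+1}\mid\mathcal D_r]=\operatorname{tr}(\Sigma_{r+1}G_r)\le\mathcal E_r-s_r/c.$$
Hence $\mathbb E\mathcal E_r\le\mathcal E_0$ for all $r$, and some $r<T$ has $\mathbb Es_r\le c\mathcal E_0/T$.

The columns of $U$ are coordinate vectors, and $P_r\preceq\sigma_0^{-2}LUU^\top L$. Therefore $\operatorname{tr}(P_rLG_rL)\le Qs_r/\sigma_0^2$. The first inequality in (8) and Cauchy–Schwarz give
$$\mathbb E\,\mathrm{gain}_r\le4\sqrt{\mathcal E_0\cdot\frac Q{\sigma_0^2}\cdot\frac{c\mathcal E_0}{T}}.$$
Now apply (9) and $\mathrm{err}_T\le\mathrm{err}_r$. □

**Proof of Theorem 4.** Let $z$ be standard Gaussian in the space of symmetric $n\times n$ matrices with the Frobenius inner product. Let $\varphi(z)=\lambda_{\max}(z)$. The variable $n^{1/6}(\varphi-\sqrt{2n})$ has a nondegenerate limit law (Tracy & Widom, 1996). Hence $\operatorname{Var}\varphi\ge2c_0n^{-1/3}$ for an absolute $c_0>0$ and all large $n$.

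*The instance.* Index scalar frames by a finite $1/n$-net of the unit sphere, and set $X_v=v^\top zv$. Each frame has variance one. The matrices $vv^\top$ span the symmetric matrices, so linear measurements of $X$ are exactly linear measurements of $z$. Put
$$\Lambda=n^{1/6},\qquad f(X)=\frac\Lambda\beta\log\sum_ve^{\beta X_v},\qquad \beta=n\log F.$$
The softmax satisfies (2). Some net point is within $1/n$ of the top eigenvector, so
$$|f/\Lambda-\varphi|\le1/n+2\|z\|_{\rm op}/n^2.$$
Thus $\|f/\Lambda-\varphi\|_2=O(1/n)$, and $\operatorname{Var}f\ge c_0$ for large $n$.

*The competitor.* For a positive definite matrix, $k$ Lanczos steps from a uniformly random unit vector estimate the largest eigenvalue with relative error at most $\epsilon$, except with probability at most $1.648\sqrt n\,e^{-\sqrt\epsilon(2k-1)}$ (Kuczyński & Woźniakowski, 1992).

We have $\|z\|_{\rm op}<2\sqrt n$ except with probability $e^{-\Omega(n)}$. Apply Lanczos to $z+2\sqrt nI$ with
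$$\epsilon=n^{-2/3}/\log^2n,\qquad k=\lceil2n^{1/3}\log^2n\rceil.$$
The resulting estimate of $\varphi$ has error at most $4n^{-1/6}/\log^2n$ with probability $1-O(n^{-3})$. Its error is always at most $2\|z\|_{\rm op}$. Its mean squared error is therefore $o(n^{-1/3})$. Each step costs $n$ scalar measurements, so $\mathrm{OPT}_Q=o(1)$ for $Q=nk$.

*Any batched policy.* The gradient of $\varphi$ is $vv^\top$, where the top eigenvector $v$ is uniform on the sphere. For symmetric $A$,
$$\mathbb E(v^\top Av)^2=\frac{2|A|^2+(\operatorname{tr}A)^2}{n(n+2)}.$$
So $H$ has one eigenvalue $1/n$, and all its other eigenvalues are below $2/n^2$. Every policy with $T$ measurements consequently has
$$b\le1/n+2T/n^2.\tag{14}$$
This also covers noisy policies, which can be simulated from exact measurements.

If a policy has error at most $\mathrm{OPT}_Q+c_0/4$, it explains at least $c_0/2$ of the variance of $f$ for large $n$. It then explains $\Omega(n^{-1/3})$ of the variance of $\varphi$. By (6) and (14),
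$$R\max\{n,T\}=\Omega(n^{5/3}).$$
Since $n\le Q=O(n^{4/3}\log^2n)$ and $\Lambda^2=n^{1/3}$, the theorem follows. □

**Remark on the exponent.** For the Lanczos competitor and $\varphi=\lambda_{\max}$, we have
$$\mathcal E=1,\qquad b=O(n^{-2/3}\log^2n),\qquad V=\Omega(n^{-1/3}).$$
Hence no inequality $V\le C\mathcal E^{1-a}b^{a}$ with $a>1/2$ and an absolute constant $C$ can replace (5).

**Attention rollout.** Consider a network of depth $n_\ell$ with $n_h$ heads per layer. Text tokens are fixed, and each visual token is a 1-Lipschitz function of one frame. A layer acts by
$$h_i\mapsto g\Big(h_i+\sum_{\text{heads}}\sum_ka_{ik}\,v(h_k)\Big),$$
where $a_{i\cdot}$ is the softmax of logits $\ell_{ik}(h_i,h_k)$ over any fixed mask. The output is a readout of one token.

Assume all maps are continuously differentiable and that, for some $B\ge1$:

- the values satisfy $|v|\le B$;
- the maps $g$, $v$ and the readout are $B$-Lipschitz;
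- each logit is $B$-Lipschitz in each argument.

For pre-normalized layers with the usual regularized normalization, such a $B$ depends on the weights but not on $F$.

The rollout is the output token's row in the product, over layers, of the stochastic matrices $(I+\bar a)/2$, where $\bar a$ is the head-averaged attention. Let $\pi_j$ be the rollout mass on the tokens of frame $j$, with the mass on text tokens redistributed among frames in any measurable way.

**Proposition A.4.** *Rollout satisfies (2) with $\Lambda=\sqrt d\,B(6n_hB^3)^{n_\ell}$.*

*Proof.* Perturb the tokens with velocities $\dot h_i$. Write $\bar v=\sum_ka_{ik}v_k$. The derivative of one head's output is
$$\sum_ka_{ik}\dot v_k+\sum_ka_{ik}\dot\ell_{ik}(v_k-\bar v).$$
Its norm is at most $2B^2|\dot h_i|+3B^2\sum_ka_{ik}|\dot h_k|$. After the residual connection and $g$, the velocity of token $i$ has norm at most
$$6n_hB^3\Big(\tfrac12|\dot h_i|+\tfrac12\sum_k\bar a_{ik}|\dot h_k|\Big).$$
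Iterate this bound, starting from a unit perturbation of frame $j$. It gives $\|\nabla_jf\|_{\rm op}\le B(6n_hB^3)^{n_\ell}\pi_j$. The Frobenius norm is at most $\sqrt d$ times the operator norm. □

## B FAILURE CASES

**An informative frame with no saliency.** Let $\sigma=\sigma_0=1$, $X_2\sim N(0,1)$, $X_1=X_2/\sqrt{2T}$ and $f=\Lambda X_1$. The sampler always views frame 1 and has error $\Lambda^2/(3T)$. One view of frame 2 gives error $\Lambda^2/(4T)$. To guarantee excess error $\varepsilon$, the proportional rule therefore needs $T\ge\Lambda^2/(12\varepsilon)$ even when $Q=1$.

**A non-Gaussian pointer.** This example follows the revealing-action examples of Russo & Van Roy (2018). Let $j^*$ be uniform on $\{1,\dots,F\}$. Let $X_{j^*}$ be uniform on $[1/2,1]$ and the other frames zero, and add a frame $X_0=j^*/F$. Let $f$ be $\max_{j\ge1}X_j$ convolved with a narrow, symmetric, compactly supported mollifier. Then $\Lambda=1$, and on every possible video $f=X_{j^*}$ and all saliency is on $j^*$.

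Without noise, a competitor obtains zero error from two views. The sampler never views frame 0 and finds $j^*$ with probability at most $T/F$. Its error is at least $(1-T/F)/48$. Thus an assumption on the prior is necessary for an overhead independent of $F$.

## C LIMITATIONS

First, the prior is known and Gaussian, with one temporal kernel shared by all embedding coordinates. We do not analyze kernel estimation or misspecification.

Second, our loop differs from QSTAR in its scores. It places the Gaussian process on frame embeddings and averages saliency over the posterior, whereas QSTAR regresses observed scores directly. We have not shown that QSTAR's activation score satisfies (2).

Third, we count viewed frames and rounds. Computing expected saliency and the final prediction requires evaluating the network on imputed videos, so the results do not imply a reduction in inference time.

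Finally, the worst-case rollout constant grows exponentially with depth. Theorem 3 replaces it by the network's actual mean squared gradient. The optimal frame overhead of the proportional rule lies between $\Lambda^2$ and $\Lambda^4$, and we have not determined it.
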